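# Fekete flows, maximum cuts, and the graphs that balance a formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which communication graphs make a group of agents spread evenly when each agent ascends a weighted sum of the logarithms of its distances to its neighbors. We call a formation balanced if, on average over the agents, the neighbors of an agent are close to uniformly distributed in Wasserstein distance. On spheres of dimension $d\ge2$, we prove that all local maximizers become balanced along a sequence of weighted graphs if and only if the share of the edge weight in a maximum cut tends to one half. The bounds do not depend on the number of agents. For the chordal distance, and for arbitrarily slight smoothings of the geodesic distance, the same criterion decides whether the control balances the group from almost every initial condition. An explicit graph of degree $D$ attains the optimal error $O(D^{-1/d})$, with an extra factor $\sqrt{\ln D}$ if $d=2$. On the circle the answer is different: quasirandomness is sufficient, and it is necessary when all weights are positive. The upper bound for local maximizers extends to every closed connected submanifold of dimension at least two once a smooth, graph-dependent term is added to the potential.

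## I. Introduction

A distributed formation controller consists of an interaction law and a graph that says who interacts with whom. A designer needs to know which graphs allow the law to succeed, how many links they require, and whether success depends on the initial positions.

Montenbruck, Zelazo, and Allgöwer [1] proposed to spread agents over a submanifold by ascending a graph-weighted sum of logarithms of geodesic distances. Their stability theorem concerns a neighborhood of the global maximizers, the Fekete points. They observed that the outcome depends strongly on the graph: on the sphere, the complete graph succeeded in their example, whereas the cycle fails. For the circle, they described the equilibria through the cycle space. This leaves open which graphs produce an even formation and whether the flow can be trapped in an uneven one.

We answer both questions on spheres, for an asymptotic notion of evenness that is measured in the agents' neighborhoods. The deciding quantity is the maximum cut. Connectivity, regularity, and expansion are not required.

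Section II states the problem and discusses earlier work. Section III proves the main theorem, and Section IV applies it to several graphs, including one with an optimal number of links up to constants (and a logarithm if $d=2$). Section V treats the circle, Section VI treats other shapes, and Section VII concludes.

## II. Maximum Cuts and the Balancing Problem

Let $M$ be the unit sphere $S^d\subset\mathbb R^{d+1}$, with geodesic distance $\vartheta$ and uniform probability measure $\sigma$. A graph on $n$ agents is a symmetric matrix $W$ with nonnegative entries, zero diagonal, and positive row sums $w_i$. We normalize $\sum_iw_i=1$. The letters $c,C$ denote positive constants that depend only on $M$.

For $0\le\epsilon<1$, put
$$\vartheta_\epsilon(y,z)=\frac{\arccos\big(\epsilon+(1-\epsilon)\,y\cdot z\big)}{\sqrt{1-\epsilon}},\qquad \vartheta_1(y,z)=\|y-z\|.$$
This family joins the geodesic distance $\vartheta_0=\vartheta$, used in [1], to the chordal distance of the classical Fekete problem. Write $\ln\vartheta_\epsilon(y,z)=F(y\cdot z)$ and
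$$\phi(x)=\sum_{j>i}W_{ij}F(x_i\cdot x_j),$$
omitting terms of weight zero. The domain of $\phi$ is the set $X\subset M^n$ on which adjacent agents have distinct positions. With $r(x)_i=x_i/\|x_i\|$, the control of [1] is
$$\dot x=r(x)-x+\operatorname{grad}\phi(r(x)).\tag{1}$$
For $\epsilon=0$, the gradient is undefined when two adjacent agents are antipodal. For every $\epsilon>0$, the function $\phi$ is real analytic on $X$.

**Example 1.** Let $W$ be a complete bipartite graph with equal parts. It is dense, regular, and highly connected. Yet $\phi$ is maximized by placing one part at the north pole and the other at the south pole.

To measure such failures, consider the distribution of the neighbors of agent $i$,
$$\nu_i=\sum_j\frac{W_{ij}}{w_i}\,\delta_{x_j},$$
and define the *imbalance* by
$$I(x)^2=\sum_iw_i\,\mathcal W_2(\nu_i,\sigma)^2,$$
where $\mathcal W_2$ is the quadratic Wasserstein distance for $\vartheta$.

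The imbalance also controls the group as a whole. Since $\mu=\sum_iw_i\delta_{x_i}$ equals $\sum_iw_i\nu_i$, convexity gives
$$\int\min_j\vartheta(y,x_j)^2\,d\sigma(y)\le\mathcal W_2(\mu,\sigma)^2\le I(x)^2.$$
The left side is the usual cost of coverage control [2]. If every agent has at most $D$ neighbors, then every configuration satisfies
$$I(x)\ge cD^{-1/d},\tag{2}$$
because $D$ balls of radius $cD^{-1/d}$ cover at most half of $M$.

For $n$-tuples $u,v$ of vectors in a real Hilbert space, let $B(u,v)=\sum_{i,j}W_{ij}\langle u_i,v_j\rangle$. Define
$$\beta=\max_{u\in\{\pm1\}^n}\big(-B(u,u)\big),\qquad \gamma=\max_{\|u_i\|\le1}\big(-B(u,u)\big).$$
A maximum cut carries the share $(1+\beta)/2$ of the edge weight, and $(1+\gamma)/2$ is the value of its semidefinite relaxation [3]. Also, $\gamma$ is at most the modulus of the least eigenvalue of $(W_{ij}/w_i)$. We have
$$0<\beta\le\gamma\le1,\qquad \gamma\le C\beta\ln(e/\beta).\tag{3}$$
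The last inequality is due to Charikar and Wirth [4]. Indeed, pairing the $u_i$ with a Gaussian vector and truncating the results to $[-T,T]$ gives $\gamma\le T^2\beta+Ce^{-T^2/4}$.

The closest earlier work is as follows. Sarlette and Sepulchre [5] study balancing on manifolds in a sense that, on the sphere, constrains only the centroid. Bilyk and Dai [6] show that $\sigma$ uniquely optimizes the geodesic logarithmic energy among measures, and they estimate the optimal discrete energy. This concerns global optima with all-to-all coupling. For a potential that is linear in $x_i\cdot x_j$, Mei et al. [7] compare all local maxima with the max-cut relaxation. For attractive coupling, the role of the graph is better understood: connectivity gives almost global consensus on spheres of dimension at least two [8], and sufficiently good expanders give it on the circle [9]. We know of no earlier characterization of the graphs for which repulsion produces uniform distribution.

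Our proof borrows three ideas. Averaging a second variation over many directions is used in [7], [8]. Signs of Taylor coefficients are used to establish positive definiteness in [6]. Coghi and Maurelli [10] exploit the sign with which a random incompressible flow acts on the planar logarithmic kernel.

## III. Balance of All Local Maximizers on Spheres

Put $\omega_2(\gamma)=\sqrt{\gamma\ln(e/\gamma)}$ and $\omega_d(\gamma)=\gamma^{1/d}$ for $d\ge3$.

**Theorem 1.** Let $M=S^d$ with $d\ge2$, let $0\le\epsilon\le1$, and let $W$ be any graph. The following hold with constants that depend only on $d$.

(a) Every local maximizer $x$ of $\phi$ satisfies $I(x)\le C\,\omega_d(\gamma)$.

(b) Every global maximizer $x$ of $\phi$ satisfies $I(x)\ge c\,\beta^{1+1/d}$.

(c) If $\epsilon>0$, every solution of (1) starting in $r^{-1}(X)$ converges to an equilibrium in $X$. The limit satisfies the bound in (a) for Lebesgue almost every initial condition in $\mathbb R^{(d+1)n}$. It satisfies the bound in (b) for a nonempty open set of initial conditions.

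Together with (3), this gives the characterization.

**Corollary 1.** Fix $d\ge2$ and $\epsilon\in[0,1]$. For a sequence of graphs, the following are equivalent.

1. The share of the edge weight in a maximum cut tends to $1/2$.
2. The supremum of $I$ over all local maximizers tends to zero.
3. There are global maximizers along which $I$ tends to zero.

If $\epsilon>0$, they are also equivalent to:

4. The essential supremum, over initial conditions, of the limiting imbalance under (1) tends to zero.

On $S^2$, the Laplacian of $\ln\vartheta$ is negative wherever it is defined, so the trace of the Hessian says nothing about local maximizers. We instead move all agents together by a random volume-preserving twist of the sphere. Lemma 1 computes the mean second variation. Lemma 2 chooses the twists so that it is a positive definite kernel of mean zero. Lemma 3 shows that, up to an error of order $\gamma$, such a kernel controls the neighborhoods.

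### A. Twisting the sphere

We use standard facts about spherical harmonics [11]. Let $P_k$ be the Gegenbauer polynomials of $S^d$, normalized by $P_k(1)=1$. They are eigenfunctions of the zonal Laplacian $(1-t^2)\partial_t^2-d\,t\,\partial_t$, with eigenvalues $-\lambda_k=-k(k+d-1)$. Let $Z_k\asymp k^{d-1}$ be the dimension of the space of harmonics of degree $k$.

We have $t^m=\sum_kq_m(k)P_k(t)$, where $q_m(k)=0$ unless $m=k+2j$ for an integer $j\ge0$. In that case [12, (18.18.17)],
$$q_m(k)=2^{-m}\binom mj\frac{\Gamma(\frac{d+1}2)\,(m-j)!}{\Gamma(m-j+\frac{d+1}2)}\,Z_k>0.\tag{4}$$
Applying the zonal Laplacian to $t^{m+1}$ gives
$$Q_m(t):=(m+d)t^{m+1}-mt^{m-1}=\frac1{m+1}\sum_{k\ge1}\lambda_kq_{m+1}(k)P_k(t).\tag{5}$$
In particular, $|Q_m|\le Q_m(1)=d$ on $[-1,1]$.

Call a series $g(t)=\sum_{m\ge0}g_mt^m$ with nonnegative summable coefficients *admissible* if
$$g=-aF'\ \text{ on }(-1,1),\qquad a(t)=\sum_{m\ge1}a_m(1-t^m),$$
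for some nonnegative summable $a_m$. For $\epsilon=0$, we also require that $a_m=0$ for odd $m$ and that $g(-1)=0$.

For admissible $g$, the series $Q=\sum_mg_mQ_m$ converges uniformly, and
$$Q=d\,t\,g-(1-t^2)g'\ \text{ on }(-1,1),\qquad Q(\pm1)=\pm d\,g(\pm1).\tag{6}$$

Call $x\in X$ *second-order critical* if it is a local maximizer, or if $\epsilon>0$ and $x$ is a critical point with negative semidefinite Hessian.

**Lemma 1.** If $x$ is second-order critical and $g$ is admissible, then
$$\sum_{i,j}W_{ij}\,Q(x_i\cdot x_j)\le0.$$

*Proof.* Let $(e_1,e_2,e)$ be a uniformly random orthonormal triple in $\mathbb R^{d+1}$. This is where $d\ge2$ is needed. Put $\Omega=e_1e_2^\top-e_2e_1^\top$ and, for a polynomial $h$, define
$$T_\tau y=\exp\big(\tau h(e\cdot y)\Omega\big)y.$$
This map rotates each level set of $e\cdot y$ rigidly, so it preserves $\sigma$.

For $y,z\in S^d$, let $t(\tau)=T_\tau y\cdot T_\tau z$ and $t=t(0)$. By orthogonal invariance,
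$$A=\mathbb E\,\dot t(0)^2\quad\text{and}\quad A_1=\mathbb E\,\ddot t(0)$$
are polynomials in $t$. Moreover,
$$\dot t(0)=\big(h(e\cdot y)-h(e\cdot z)\big)\,z\cdot\Omega y.$$

Suppose $|t|<1$, and let $\Pi$ be the orthogonal projection onto the span of $y$ and $z$. Given $e$, the mean of $(z\cdot\Omega y)^2$ is
$$\binom d2^{-1}\|y\wedge z\wedge e\|^2=\binom d2^{-1}(1-t^2)\big(1-\|\Pi e\|^2\big).$$
The density of $\Pi e$ on the unit disc is proportional to $(1-\|\cdot\|^2)^{(d-3)/2}$. The last factor above turns it into the corresponding density for a uniform point $\tilde e$ of $S^{d+2}\supset S^d$. Therefore
$$A=c\,(1-t^2)\,\mathbb E\big(h(\tilde e\cdot y)-h(\tilde e\cdot z)\big)^2.$$

Fix $m\ge1$, and let tildes mark quantities belonging to $S^{d+2}$. The polynomial
$$h=\sum_k\big(\tilde Z_k\tilde q_m(k)\big)^{1/2}\tilde P_k$$
has the parity of $m$. By the Funk–Hecke formula, $\mathbb E\,h(\tilde e\cdot y)h(\tilde e\cdot z)=t^m$. After rescaling $h$, we thus have
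$$A=(1-t^2)b,\qquad b=1-t^m.$$

For any polynomial $G$, the integral of $G(t(\tau))$ against $\sigma\otimes\sigma$ does not depend on $\tau$. Hence
$$\int_{-1}^1(AG''+A_1G')(1-t^2)^{d/2-1}\,dt=0.$$
Integration by parts yields $A_1=(1-t^2)b'-d\,t\,b$. Wherever $F$ is smooth, it follows that
$$\mathbb E\,\partial_\tau^2F(t(\tau))\big|_{\tau=0}=(1-t^2)(bF')'-d\,t\,bF'.\tag{7}$$

For adjacent agents, the only nonsmooth case is $\epsilon=0$ and $t=-1$. For $\epsilon=0$ we use only even $m$. Then $h$ is even and $T_\tau(-y)=-T_\tau y$, so an antipodal pair stays antipodal and its term in $\phi$ is constant. In all cases, $\tau\mapsto\phi(T_\tau x_1,\dots,T_\tau x_n)$ is smooth near zero and has a nonpositive second derivative there.

Take expectations, multiply by $a_m$, and sum over $m$. By (6) and (7), an edge with $|t|<1$ contributes its weight times $Q(t)$. For an edge with $t=-1$, the factor is $d\,a(-1)F'(-1)=Q(-1)$ if $\epsilon>0$, and $0=Q(-1)$ if $\epsilon=0$. ∎

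### B. Choosing the twists

**Lemma 2.** For every $\epsilon\in[0,1]$ and every integer $L\ge1$, there is an admissible $g$ with $g(1)\le3L$ and $g_m\ge1/8$ for $0\le m<L$.

*Proof.* If $\epsilon=1$, then $-F'=1/(2(1-t))$, and $a=1-t^L$ works.

For the other cases, put $\theta=\arccos t$ and $\xi=\arcsin t$, and define
$$p(t)=1-\frac4{\pi^2}\,\theta(\pi-\theta)\sin\theta=1-\Big(1-\frac{4\xi^2}{\pi^2}\Big)\cos\xi.$$
Euler's product for the cosine gives
$$p'(t)=\frac{8\xi}{\pi^2}+t\,\frac{1-4\xi^2/\pi^2}{\cos\xi}=\frac{8\xi}{\pi^2}+t\prod_{j\ge1}\Big(1-\frac{4\xi^2}{(2j+1)^2\pi^2}\Big)^{-1}.$$
Since $\arcsin$ has nonnegative Taylor coefficients, so does $p'$. The function $p$ is even, with $p(0)=0$, $p(1)=1$, and $p'(1)=8/\pi$. Thus
$$p(t)=\sum_{m\ge1}p_mt^{2m},\qquad p_m\ge0,\qquad\sum p_m=1,\qquad\sum mp_m=\frac4\pi.$$

Write $1/(1-p)=\sum_mv_mt^{2m}$, where $v_m\ge0$, and put $\bar p_j=\sum_{m>j}p_m$. Since $(1-p)/(1-t^2)=\sum_j\bar p_jt^{2j}$, we have
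$$\sum_{j=0}^m\bar p_jv_{m-j}=1\quad\text{for every }m.$$
As $\bar p_0=1$ and $\sum_j\bar p_j=4/\pi$, this gives first $v_m\le1$ and then $v_m\ge2-4/\pi$.

For an integer $N\ge1$, let $a^0=1-p^N$ and
$$g^0=\frac{a^0}{\theta\sin\theta}=\frac4{\pi^2}\Big(\frac\pi2+\arcsin t\Big)\big(1+p+\dots+p^{N-1}\big).\tag{8}$$
Its coefficients are nonnegative, $g^0(-1)=0$, and $g^0(1)=4N/\pi$. The last factor agrees with $1/(1-p)$ in all degrees below $2N$. Consequently,
$$g^0_j\ge\frac4{\pi^2}\Big(2-\frac4\pi\Big)>\frac14\qquad(0\le j<2N).$$

Now let $\epsilon<1$, $N=\lceil L/(1-\epsilon)\rceil$, and $t_\epsilon=\epsilon+(1-\epsilon)t$. The series $p(t_\epsilon)^N$ in $t$ has nonnegative coefficients that sum to one, and it is even if $\epsilon=0$. So $a(t)=a^0(t_\epsilon)$ has the required form, and
$$g(t)=-a(t)F'(t)=(1-\epsilon)\,g^0(t_\epsilon)$$
is admissible. It satisfies $g(1)\le4(L+1)/\pi\le3L$ and
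$$g_m\ge\frac14\sum_{j=m}^{2N-1}\binom jm(1-\epsilon)^{m+1}\epsilon^{j-m}.$$
The sum is the probability that independent trials with success probability $1-\epsilon$ reach success number $m+1$ by trial $2N$. For $m<L$, the mean waiting time is at most $N$. Markov's inequality shows that the probability is at least $1/2$. ∎

### C. From edges to neighborhoods

**Lemma 3.** If $\|u_i\|\le R$ and $v_i=\sum_j(W_{ij}/w_i)u_j$, then
$$\sum_iw_i\|v_i\|^2\le B(u,u)+4\gamma R^2.$$

*Proof.* Call the left side $S$. Then $B(u,v)=S$, and $B(v,v)\le S$ by Cauchy–Schwarz. Since $\|u_i-v_i\|\le2R$,
$$-4\gamma R^2\le B(u-v,u-v)\le B(u,u)-S.\qquad∎$$

We also need a standard smoothing inequality [13], [14]. On a closed connected Riemannian manifold with normalized volume $\sigma$, let $\varphi_l$ be an orthonormal basis of the mean-zero functions with $-\Delta\varphi_l=\Lambda_l\varphi_l$. For a probability measure $\nu$ and $0<s\le1$,
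$$\mathcal W_2(\nu,\sigma)^2\le Cs+8\sum_l\frac{e^{-2s\Lambda_l}}{\Lambda_l}\Big(\int\varphi_l\,d\nu\Big)^2.\tag{9}$$
It follows by combining $\mathcal W_2(\nu,e^{s\Delta}\nu)^2\le Cs$ with the bound $\mathcal W_2(\rho\sigma,\sigma)\le2\|\rho-1\|_{\dot H^{-1}}$ for densities $\rho$.

### D. Proof of Theorem 1

**(a)** We prove the bound for every second-order critical $x$. Fix an integer $\ell\ge1$ and take $g$ from Lemma 2 with $L=4\ell^2$. By (5) and (6),
$$Q=\sum_{k\ge1}b_kP_k,\qquad b_k=\lambda_k\sum_{m\ge1}\frac{g_{m-1}q_m(k)}m\ge0,\qquad\sum_kb_k\le12d\,\ell^2.$$

Let $1\le k\le\ell$, and let $m\in[k^2,4k^2]$ have the parity of $k$. In (4), Stirling's formula bounds $2^{-m}\binom mj$ below by $c/k$ and the quotient of Gamma functions below by $ck^{1-d}$. Hence $q_m(k)\ge c/k$. There are at least $k^2$ such $m$, and each has $g_{m-1}\ge1/8$. It follows that $b_k\ge ck$.

By the addition formula, $P_k(y\cdot z)=\langle Y_k(y),Y_k(z)\rangle$ for a map $Y_k$ with values of norm one. Lemma 3 with $u_i=Y_k(x_i)$ gives
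$$0\le S_k:=\sum_iw_i\Big\|\int Y_k\,d\nu_i\Big\|^2\le\sum_{i,j}W_{ij}P_k(x_i\cdot x_j)+4\gamma.\tag{10}$$
Multiply by $b_k$, sum over all $k\ge1$, and apply Lemma 1. We obtain
$$\sum_{k=1}^{\ell}k\,S_k\le C\gamma\ell^2\qquad\text{for every }\ell\ge1.\tag{11}$$

Now average (9) over the $\nu_i$ and use (11) on dyadic blocks:
$$I(x)^2\le Cs+8\sum_{k\ge1}\frac{Z_k}{\lambda_k}e^{-2s\lambda_k}S_k\le Cs+C\gamma\sum_{j\ge0}2^{j(d-2)}e^{-2s4^j}.$$
The last sum is at most $Cs^{1-d/2}$ for $d\ge3$ and at most $C\ln(e/s)$ for $d=2$. The choice $s=\gamma^{2/d}$ proves (a).

**(b)** As a function of the angle $\theta\in(0,\pi)$, the distance $\vartheta_\epsilon$ has derivative $(1+\epsilon\tan^2(\theta/2))^{-1/2}$. This is nonincreasing and lies between $\cos(\theta/2)$ and $1$. With $f(\theta)=F(\cos\theta)$, we deduce
$$0\le f'(\theta)\le\frac1\theta,\qquad F'(t)\le-\frac1{2\pi}.\tag{12}$$

Fix a unit vector $e$. Let $\zeta=e\cdot y$ for a uniform point $y$, and put $\bar F=\mathbb EF(\zeta)$. Choose signs $u_i$ with $B(u,u)=-\beta$, and place the agents independently with densities $1+u_i\,e\cdot y$. For $i\ne j$, the Funk–Hecke formula gives
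$$\mathbb EF(x_i\cdot x_j)=\bar F+\frac{u_iu_j}{d+1}\,\mathbb E[\zeta F(\zeta)].$$
By (12), $\mathbb E[\zeta F(\zeta)]\le-1/(2\pi(d+1))$. Therefore
$$2\max\phi\ge\bar F+c_0\beta,\qquad c_0=\frac1{2\pi(d+1)^2}.$$

For $\eta>0$, the function $f(\max\{\theta,\eta\})$ is $1/\eta$-Lipschitz. It dominates $f$ and exceeds it by at most $\ln_+(\eta/\theta)$, whose spherical mean is at most $C\eta^d$. So every $x\in X$ satisfies
$$2\phi(x)=\sum_iw_i\int f(\vartheta(x_i,y))\,d\nu_i(y)\le\bar F+C\eta^d+\frac{I(x)}\eta.$$
Choosing $C\eta^d=c_0\beta/4$, we find
$$2\phi(x)>\bar F+\tfrac12c_0\beta\quad\Longrightarrow\quad I(x)\ge c\beta^{1+1/d}.\tag{13}$$
This applies to every global maximizer.

**(c)** Write $x_i=\rho_iy_i$ with $\rho_i>0$ and $y_i\in S^d$. Then (1) becomes
$$\dot\rho_i=1-\rho_i,\qquad\dot y_i=\rho_i^{-1}\operatorname{grad}_i\phi(y).$$
Each $\rho_i$ tends monotonically to $1$. Along a solution we therefore have
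$$\dot\phi=\sum_i\rho_i^{-1}\|\operatorname{grad}_i\phi\|^2\ge c'\,\|\operatorname{grad}\phi\|\,\|\dot y\|,$$
with $c'>0$ depending on the initial radii. The superlevel sets of $\phi$ are compact in $X$, so the solution exists for all positive times. For an analytic function, a precompact trajectory satisfying this angle condition converges, by Łojasiewicz's theorem [15]. The limit is an equilibrium.

At an equilibrium, the linearization is $\operatorname{diag}(-\mathrm{Id},\operatorname{Hess}\phi)$. Suppose the Hessian has a positive eigenvalue. By the center-stable manifold theorem [16, Theorem III.7], the solutions that remain in a small neighborhood lie on a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all such equilibria. The flow maps at integer times are local diffeomorphisms, so the initial conditions attracted to these equilibria form a null set.

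The complement of $r^{-1}(X)$ is also null. Almost every limit is thus second-order critical, and the proof of (a) applies. Finally, the initial conditions for which $r(x)$ satisfies the hypothesis of (13) form a nonempty open set. Their limits satisfy it too, because $\phi$ does not decrease. ∎

## IV. Tutorial Examples: Cliques and Rings

Throughout this section, $d\ge2$.

**Example 2 (complete graphs).** For $K$ vectors of norm at most one, $\sum_{i\ne j}\langle u_i,u_j\rangle\ge-K$, with equality for a regular simplex. The complete graph on $n$ agents therefore has $\gamma=1/(n-1)$. For $d\ge3$, every local maximizer has imbalance $O(n^{-1/d})$. By (2), this order cannot be improved. For $d=2$, the same comparison shows that Theorem 1(a) is sharp up to its logarithmic factor.

**Example 3 (a sparse design).** Let $K\ge2$ and $n\ge2K$. Write $|i-j|$ for the cyclic distance of indices, and take
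$$W_{ij}\propto(K-|i-j|)_+\qquad(i\ne j).$$
Every agent has $D=2(K-1)$ neighbors. This graph is the average of the complete graphs on the $n$ windows of $K$ consecutive indices. Since $\gamma$ is convex in $W$, we get $\gamma\le2/D$. Every local maximizer satisfies
$$I(x)\le CD^{-1/d}\quad(d\ge3),\qquad I(x)\le C\sqrt{\frac{\ln D}{D}}\quad(d=2),$$
however large $n$ is. For $\epsilon>0$, so does the limit of (1) from almost every initial condition.

A prescribed accuracy thus needs only a bounded number of links per agent. By (2), no configuration on any graph of maximum degree $D$ does better, apart from the constant and the logarithm for $d=2$.

**Example 4 (the same links with equal weights).** Now give equal weights to all pairs with $1\le|i-j|\le R$, where $R\ge4$ and $n\ge6R$. Choose $\alpha\in2\pi\mathbb Z/n$ with $4\pi/3\le R\alpha\le5\pi/3$. The vectors $u_j=(\cos j\alpha,\sin j\alpha)$ give
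$$\gamma\ge-\frac1R\sum_{j=1}^R\cos j\alpha\ge\frac{-\sin R\alpha}{2R\tan(\alpha/2)}\ge\frac18.$$
By (3) and Theorem 1(b), the imbalance of the global maximizers stays bounded away from zero as $R$ grows. These graphs are regular and Eulerian, so the properties singled out for the circle in [1] do not ensure balance in our sense. Tapering the weights, as in Example 3, repairs the failure.

**Example 5 (long links are unavoidable).** Let $\epsilon=0$. For $N=1$, the series (8) is a multiple of $\pi-\theta$. Writing $\vartheta_{ij}=\vartheta(x_i,x_j)$, Lemma 1 shows that every local maximizer, on every graph, satisfies
$$\sum_{i,j}W_{ij}\big[d\,(\pi-\vartheta_{ij})\cos\vartheta_{ij}-\sin\vartheta_{ij}\big]\le0.$$
The bracket is positive for $\vartheta_{ij}\le\pi/3$. Hence no choice of weights turns a formation whose links all have length at most $\pi/3$ into a local maximizer.

## V. Balancing on the Circle

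On the circle, adjacent agents cannot pass each other and there are no twists. A two-sided graph parameter takes the place of $\gamma$:
$$\kappa=\max_{\|u_i\|,\|v_j\|\le1}\Big|\sum_{i,j}(W_{ij}-w_iw_j)\langle u_i,v_j\rangle\Big|.$$
We have $\gamma\le\kappa\le1$. Orthonormal vectors $u_i=v_i$ show that $\sum_iw_i^2\le\kappa$. By Grothendieck's inequality [17], $\kappa$ is comparable, with absolute constants, to
$$\max_{U,V\subset\{1,\dots,n\}}\big|W(U,V)-w(U)w(V)\big|,\tag{14}$$
where $W(U,V)=\sum_{i\in U,j\in V}W_{ij}$ and $w(U)=\sum_{i\in U}w_i$. So $\kappa\to0$ is the usual discrepancy condition for quasirandomness.

**Theorem 2.** Let $M=S^1$ and $\epsilon=0$. Every local maximizer satisfies $I(x)\le C\kappa^{1/4}$. If $W_{ij}>0$ for all $i\ne j$, then some local maximizer satisfies $I(x)\ge c\kappa^2$.

*Proof.* Label the agents of a local maximizer $x$ so that their angles lie in the convex set
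$$\mathcal C=\{\theta_1\le\dots\le\theta_n\le\theta_1+2\pi\}.$$
All pairwise distances are concave on $\mathcal C$, and hence so is $\phi$. Thus $x$ maximizes $\phi$ on $\mathcal C$.

Let $x'\in\mathcal C$ have angles $2\pi(w_1+\dots+w_i)$ and distances $\vartheta'_{ij}$. Comparing $x$ with the midpoint of $x$ and $x'$ gives
$$\sum_{i,j}W_{ij}\ln\frac{\vartheta_{ij}+\vartheta'_{ij}}{2\vartheta_{ij}}\le0.\tag{15}$$

Put $\eta=\sqrt\kappa$. Define $\psi(\theta)=\ln\theta$ for $\theta\ge\eta$ and $\psi(\theta)=\ln\eta+\theta/\eta-1$ otherwise. Let $\chi(\theta)=\psi(\theta)-3(2-\theta/\eta)_+$. Then
$$2\ln\frac{\theta+\theta'}{2\theta}\ge\chi(\theta')-\psi(\theta).$$
For $\theta'\ge\eta$, this follows from the arithmetic-geometric mean inequality and $\psi\ge\ln$. For $\theta'<\eta$, the left side is at least $-2\ln2$ and the right side is at most $-2$. So (15) implies
$$\sum_{i,j}W_{ij}\psi(\vartheta_{ij})\ge\sum_{i,j}W_{ij}\chi(\vartheta'_{ij}).$$

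Regard $\psi$ and $\chi$ as even functions on the circle, with means $\bar\psi$ and $\bar\chi\ge\bar\psi-C\eta$. Both are $4/\eta$-Lipschitz, so the moduli of their nonconstant Fourier coefficients sum to at most $C/\eta$. Each $\cos k\vartheta'_{ij}$ is an inner product of unit vectors. Replacing $W_{ij}$ by $w_iw_j$ on the right therefore costs at most $C\kappa/\eta$.

The measure $\sum_jw_j\delta_{x'_j}$ can be transported to $\sigma$ with mean displacement at most $\pi\sum_jw_j^2\le\pi\kappa$. This costs another $C\kappa/\eta$, and we arrive at
$$\sum_{i,j}W_{ij}\psi(\vartheta_{ij})\ge\bar\psi-C\sqrt\kappa.\tag{16}$$

Write $\psi=\bar\psi-\sum_{k\ge1}c_k\cos k\theta$. Two integrations by parts give
$$c_k=\frac2{\pi k^2}\Big(\frac{1-\cos k\pi}\pi+\int_\eta^\pi\frac{1-\cos k\theta}{\theta^2}\,d\theta\Big)\ge\frac c{k^2}.$$
Inequality (10) holds on the circle with $P_k(\cos\theta)=\cos k\theta$. Together with (16), it yields
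$$\sum_kc_kS_k\le C\sqrt\kappa+C\gamma/\eta\le C\sqrt\kappa.$$
Letting $s\to0$ in (9), we get $I(x)^2\le C\sum_kS_k/k^2\le C\sqrt\kappa$.

For the second claim, choose $U,V$ attaining (14), and label the agents so that those of $V$ come first. Since all weights are positive, $\phi$ attains its maximum over $\mathcal C$ at an interior point $x$. This is a local maximizer, and some arc $J$ contains exactly the agents of $V$.

Lipschitz approximation of the indicator of $J$ gives $|\nu_i(J)-\sigma(J)|\le C\,\mathcal W_2(\nu_i,\sigma)^{1/2}$. Summing with weights $w_i$, first over $U$ and then over all agents, we obtain
$$|W(U,V)-w(U)\sigma(J)|\le CI(x)^{1/2},\qquad|w(V)-\sigma(J)|\le CI(x)^{1/2}.$$
Hence $c\kappa\le I(x)^{1/2}$. ∎

**Example 6.** Take two equal cliques of growing size, and give all edges between them positive weights whose sum tends to zero. Then $\gamma\to0$ and $\kappa\to1$. On each sphere of dimension at least two, all local maximizers become balanced. On the circle, some remain unbalanced.

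## VI. Further Extensions: Arbitrary Shapes

Let $M\subset\mathbb R^m$ be a smooth compact connected submanifold without boundary, of dimension $d\ge2$. Define $\sigma$, $X$, and $I$ as before. The upper bound of Theorem 1 survives if we may modify the potential. With the notation of (9) and $s=\gamma^{2/d}$, put
$$H(y,z)=\sum_l\frac{e^{-2s\Lambda_l}}{\Lambda_l^2}\varphi_l(y)\varphi_l(z),\qquad\tilde\phi(x)=\sum_{j>i}W_{ij}\Big(\ln\|x_i-x_j\|-\frac{H(x_i,x_j)}\gamma\Big).$$
The logarithm keeps adjacent agents apart, and the added term is smooth. Equidistribution of the global optimizers of such spectral kernels, with all-to-all coupling, appears in [18].

**Theorem 3.** Every local maximizer of $\tilde\phi$ satisfies $I(x)\le C\omega_d(\gamma)$. For almost every initial condition in $M^n$, the solution of $\dot x=\operatorname{grad}\tilde\phi(x)$ satisfies
$$\limsup_{T\to\infty}\frac1T\int_0^TI(x(\tau))^2\,d\tau\le C\omega_d(\gamma)^2.$$

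*Proof.* Let $\mathbf h(y)=\Delta y$ be the mean curvature vector. Since $d\ge2$,
$$\Delta_y\ln\|y-z\|\ge\frac{d-2+\mathbf h(y)\cdot(y-z)}{\|y-z\|^2}\ge-C,$$
because the normal component of $y-z$ is $O(\|y-z\|^2)$. With $u_i=(\Lambda_l^{-1/2}e^{-s\Lambda_l}\varphi_l(x_i))_l$, the Laplacian on $M^n$ therefore satisfies
$$\Delta\tilde\phi\ge-C+B(u,u)/\gamma.$$

Let $\mathsf k_\tau$ be the heat kernel relative to $\sigma$. On the diagonal, $\mathsf k_\tau-1$ is $O(\tau^{-d/2})$ for $\tau\le1$ and decays exponentially for $\tau\ge1$. Hence
$$\|u_i\|^2=\int_{2s}^\infty\big(\mathsf k_\tau(x_i,x_i)-1\big)\,d\tau\le C\omega_d(\gamma)^2/\gamma.$$
Lemma 3 and (9) now give, at every $x\in X$,
$$I(x)^2\le C\omega_d(\gamma)^2+8\gamma\,\Delta\tilde\phi(x).\tag{17}$$
At a local maximizer, the last term is nonpositive.

The superlevel sets of $\tilde\phi$ are compact in $X$, so the flow exists for all positive times. Its time-$T$ map is injective and has Jacobian $\exp\int_0^T\Delta\tilde\phi(x(\tau))\,d\tau$. The integral of this Jacobian against $\sigma^{\otimes n}$ is thus at most one. By Markov's inequality and the Borel–Cantelli lemma, almost every solution has $\int_0^T\Delta\tilde\phi\,d\tau\le2\ln T$ for all large integers $T$. Integrating (17) and using that $I$ is bounded completes the proof. ∎

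## VII. Conclusion

On spheres of dimension at least two, the weighted Fekete potential balances the neighborhoods of the agents exactly when the maximum cut is asymptotically half of the edge weight. When it does so, it does so at every local maximizer, and a tapered ring achieves any prescribed accuracy with a degree independent of the size of the group. On the circle, with all weights positive, the criterion is quasirandomness.

The results have three limits. The almost-everywhere statement for (1) is proved for every $\epsilon>0$, but not for the discontinuous field at $\epsilon=0$, where our statements concern maximizers. We do not know whether the logarithm in $\omega_2$ can be removed. Finally, balance is a property of distributions: it does not separate nonadjacent agents, and our necessity statements concern the neighborhoods $\nu_i$, not the overall distribution $\mu$ alone.
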